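# Minimax Policy Learning from Rollouts and Arbitrary Demonstrations under Trajectory Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with a policy class $\Pi$ and returns in $[0,1]$, when the learner also receives reward-free trajectories from an unknown and arbitrary source. The goal is to come within $\varepsilon$, in expectation, of every policy in $\Pi$ whose rewarded trajectories are demonstrated at least $1/C$ times as often as that policy produces them. For any finite class, one update rule applied to both kinds of data achieves this with $O(C\log|\Pi|/\varepsilon^2)$ episodes and $O(C\log|\Pi|/\varepsilon)$ demonstrations. It needs no realizability, completeness or resets, and the bounds do not depend on the horizon or on the numbers of states and actions. Its whole trade-off between the two budgets is minimax optimal up to universal constants, for $\varepsilon$ below a constant and $\log|\Pi|$ above a logarithmic threshold. We also give a variant that needs no tuning. For two-action VC classes, we give a variant based on weighted classification of trajectories, which needs more demonstrations.

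## 1 Introduction

We ask what demonstrations are worth to a reinforcement learning (RL) algorithm when nothing is assumed about their author. Chemali and Lazaric [2015] proposed a simple way to use them. Their algorithm, direct policy iteration with demonstrations (DPID), puts rollouts and demonstrations in one training set, gives each demonstration a constant weight $\alpha$, and fits a policy from a class $\Pi$. Its guarantee is informative when the expert is good and can be imitated within $\Pi$. It is also informative when $\Pi$ represents the greedy steps of policy iteration and an exploratory state distribution is given.

The strongest reason to combine the two sources is a different case. Most demonstrations are poor, so imitation fails, and rewards are hard to find, so RL fails, yet good behavior does appear somewhere in the demonstrations. We determine the cost of learning in this case, with appearance measured on whole trajectories.

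**Related work.** Later analyses of RL with prior data assume structure in the environment. Song et al. [2023] compete with any policy covered by offline data, given a Bellman-complete value class of low bilinear rank. Tiapkin et al. [2024] treat tabular and linear MDPs with a nearly optimal expert. With only a policy class, RL can need exponentially many episodes [Jia et al., 2023], even with resets to a distribution that covers the relevant states [Krishnamurthy et al., 2025].

In imitation learning, Foster et al. [2024] prove horizon-free bounds when the expert belongs to $\Pi$. Rohatgi et al. [2025] allow misspecification and pay for the distance from the expert to $\Pi$. Both aim to match the expert. The closest work is that of Chen et al. [2025], who show that maximum likelihood yields a policy that covers the trajectories of the demonstrator. Their bound improves with the logarithm of the allowed likelihood ratio, an effect that reappears in our rate. Their main results assume realizability, and their extensions to misspecified and convex classes still aim to cover the demonstrator. This may be impossible for an arbitrary source. We cover only those policies of $\Pi$ that the source itself covers.

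Finally, competing with all policies of bounded likelihood ratio is well understood when the reference distribution is known, both offline [Sakhi et al., 2024] and in contextual bandits [Auer et al., 2002; Krishnamurthy et al., 2019]. Our learner can neither run the demonstrator nor evaluate its probabilities, and has no model from which to estimate them.

In this paper, we keep the merged training set of DPID and replace its single classifier with a mixture of policies (Sect. 3). Let $\Pi$ be finite, $d=\log|\Pi|$, and let $C$ be the trajectory coverage ratio. We show that, up to universal constants, expected loss $\varepsilon$ is attainable in the worst case exactly when the numbers of episodes and demonstrations satisfy

$$
N_{RL}\gtrsim\frac{Cd}{\varepsilon^2}
\qquad\text{and}\qquad
N_E\gtrsim\frac{Cd}{\varepsilon\log\big(2+\varepsilon^2N_{RL}/(Cd)\big)}. \tag{1}
$$

Necessity holds for $\varepsilon$ below a constant and $d\gtrsim\log(CN_{RL}/\varepsilon)$ (Sect. 4). To our knowledge, this is the first such characterization for an arbitrary source of demonstrations. We then work out the guarantee for several kinds of imperfect data (Sect. 5).

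## 2 Preliminaries

An episode produces a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$ and a return $R\in[0,1]$, whose law given $\tau$ is fixed by the environment and has mean $r(\tau)$. Transitions may depend on the whole history, so Markov decision processes (MDPs) are a special case. We take the state and action sets to be countable. Logarithms are natural.

A policy $\pi$ may be randomized and history dependent. We write $\pi(\tau)$ for the product of its action probabilities along $\tau$, which the learner can compute. Its trajectory law is $P^\pi(\tau)=p(\tau)\pi(\tau)$, where the unknown factor $p(\tau)$ collects the initial and transition probabilities. Its value is $V^\pi=\sum_\tau r(\tau)P^\pi(\tau)$.

The learner runs $N_{RL}\ge1$ episodes from the initial distribution. It also receives $N_E\ge 1$ independent trajectories, without returns, from an unknown distribution $\mu$. We allow their number to be drawn at random in advance, with mean $N_E$. No assumption is made on $\mu$, which need not be the law of any policy.

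**Definition 1.** *For $C\ge1$, the covered value of a policy and the best covered value are*

$$
V_C^\pi=\sum_\tau\min\{r(\tau)P^\pi(\tau),\,C\mu(\tau)\},
\qquad V_C^*=\sup_{\pi\in\Pi}V_C^\pi .
$$

*The loss of an algorithm that returns $\hat\pi$ is $V_C^*-\mathbb E\,V^{\hat\pi}$.*

If $P^\pi\le C\mu$, which is the usual trajectory coverage condition, then $V_C^\pi=V^\pi$. The definition asks for less. Unrewarded trajectories need not be demonstrated, and a partly covered policy is credited with the covered part of its value.

## 3 Mixture Iteration with Demonstrations

A distribution $w$ on a finite class $\Pi$ is run by drawing $\pi\sim w$ and following it for one episode. Define the likelihood ratio

$$
u_w^\pi(\tau)=\frac{\pi(\tau)}{\sum_{\pi'}w(\pi')\pi'(\tau)},
$$

with $0/0=0$. For $z\ge0$, let $U(w,\tau,z)$ be the distribution proportional to $w(\pi)\big(1+z\,u_w^\pi(\tau)\big)$. This update moves $w$ toward the posterior over the policy that produced $\tau$.

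**Algorithm 1** Mixture Iteration with Demonstrations (MID)

1. **Input:** class $\Pi$, budgets $N_E$ and $N_{RL}$, demonstration weight $\alpha$, step size $\eta$.
2. **Initialize:** $w$ uniform on $\Pi$.
3. **Repeat** until $N_{RL}$ episodes have been run:
   - With probability $N_E/(N_E+N_{RL})$, take a new demonstration $\tau$ and set $y=\alpha$.
   - Otherwise run $w$, observe $\tau$ and $R$, and set $y=R$.
   - Set $w\leftarrow U(w,\tau,\eta y)$.
4. **Return** one of the $N_{RL}$ executed policies, chosen uniformly.

MID treats a demonstration as an episode with return $\alpha$ and has no other exploration mechanism. Its ingredients are known. The update is that of Soft-Bayes [Orseau et al., 2017], a form of Prod [Cesa-Bianchi et al., 2007]. Weighting likelihoods by returns goes back to Dayan and Hinton [1997]. The constant weight comes from DPID and is close to the constant reward of Reddy et al. [2020]. We also analyze two variants.

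**Variant without tuning.** Fix $d\ge\max\{1,\log(|\Pi|N_{RL})\}$. Starting from the uniform distribution, apply $U(\cdot,\tau,d/N_E)$ to each of the $N_E$ demonstrations. Let $\bar w$ be the average of the distributions held before these updates. Run $\bar w$ for $N_{RL}$ episodes $(\tau_t,R_t)$, and return the policy in a pair $(\pi,\eta)$ that maximizes

$$
S(\pi,\eta)=\frac{\sum_t\log\big(1+\eta R_t\,u_{\bar w}^\pi(\tau_t)\big)-d}{\eta N_{RL}}
$$

over $\pi\in\Pi$ and $\eta\in\{2^jd/N_{RL}: j=0,\dots,\lfloor\log_2N_{RL}\rfloor\}$. This score is the logarithmic smoothing estimator of Sakhi et al. [2024].

**Classification-based variant.** For deterministic policies, $\pi(\tau)\in\{0,1\}$ indicates whether $\pi$ reproduces all the actions of $\tau$. A *trajectory classifier* takes trajectories with nonnegative weights and returns a policy of $\Pi$ that reproduces the largest total weight. The variant calls it $K+1$ times. Write $M_k(\tau)=\sum_{j\le k}\pi_j(\tau)$, with $M_0=0$.

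1. For $k=1,\dots,K$, take $N_E/K$ new demonstrations, weight each by $1/(1+M_{k-1}(\tau))$, and let $\pi_k$ be the classifier's output.
2. Run the uniform mixture of $\pi_1,\dots,\pi_K$ for $N_{RL}$ episodes. Weight each by $f-f^2$, where $f=R/(1+M_K(\tau))$, and return the classifier's output.

The harmonic weights are those of Thiele's [1895] rule for proportional representation. Adding $1$ to the denominator in the last step is a form of implicit exploration [Neu, 2015].

## 4 Finite Sample Analysis

We start with a lemma that explains why the two kinds of data complement each other.

**Lemma 1.** *Let $w$ have full support, let $\pi\in\Pi$ and let $\eta,\alpha>0$. Put $u=u_w^\pi$ and $\sigma=\mathbb E_{\tau\sim\mu}[\eta u/(1+\eta u)]$. If $\mathbb E_w$ refers to one episode of $w$, then*

$$
\mathbb E_w\log(1+\eta Ru)\ge\eta\,(V_C^\pi-C\sigma),
\qquad
\mathbb E_\mu\log(1+\eta\alpha u)\ge\sigma\log(1+\alpha).
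$$

The quantity $\sigma$ measures the demonstrated trajectories that are much more likely under $\pi$ than under $w$. Rollouts undervalue $\pi$ by at most $C\sigma$, while demonstrations raise its weight in proportion to the same $\sigma$. For a suitable step size the two effects cancel, although the learner never computes $\sigma$. The demonstrations thus act as the exploration bonus of Exp3.P [Auer et al., 2002], and give it only where there is coverage.

For $d>0$ with $d\ge\log|\Pi|$, define

$$
\Gamma_C(\alpha)=\frac{\alpha N_E}{N_{RL}}+\frac{Cd}{N_E\log(1+\alpha)},
\qquad
\Lambda=\frac{\varepsilon^2N_{RL}}{Cd}.
$$

**Theorem 1.** *Let $\Pi$ be finite, $C\ge1$ and $\alpha>0$. Run MID with $\eta=N_E\log(1+\alpha)/(CN_{RL})$. It uses $N_E$ demonstrations on average, and for every environment and every $\mu$,*

$$
V_C^*-\mathbb E\,V^{\hat\pi}
=V_C^*-\mathbb E\Big[\frac1{N_{RL}}\sum_{t=1}^{N_{RL}}R_t\Big]\le\Gamma_C(\alpha).
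$$

*In particular, $\Gamma_C(\alpha)\le2\varepsilon$ for $\alpha=\varepsilon N_{RL}/N_E$ whenever*

$$
N_{RL}\ge\frac{3Cd}{\varepsilon^2}
\qquad\text{and}\qquad
N_E\ge\frac{Cd}{\varepsilon\log(2+\Lambda)} .
$$

**Remark (the bound).** The first term of $\Gamma_C$ is the price of following demonstrations that may be useless. The second is the price of exploring with their help. The resulting rule for $\alpha$ is that the demonstrations should carry total weight $\varepsilon N_{RL}$. The bound also controls the returns collected during learning. With $\alpha=1$ and $N_E$ of order $\sqrt{CdN_{RL}}$, the cumulative regret against $V_C^*$ is $O(\sqrt{CdN_{RL}})$.

**Remark (comparison with DPID).** The bound for DPID contains the errors of $\Pi$ in representing the expert or the greedy policies, and these do not vanish with more data. It also needs rollouts from an exploratory state distribution. Theorem 1 has neither requirement. On the other hand, it uses whole trajectories where DPID uses state-action pairs, and its benchmark is $V_C^*$. Neither guarantee implies the other.

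No algorithm has a better trade-off in the worst case, even if it may return a policy outside $\Pi$.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $C\ge1$, $0<\varepsilon\le c$ and $d\ge c^{-1}\log(CN_{RL}/\varepsilon)$.*

*(i) Suppose that*

$$
N_{RL}\le\frac{c\,Cd}{\varepsilon^2}
\qquad\text{or}\qquad
N_E\le\frac{c\,Cd}{\varepsilon\log(2+\Lambda)} .
$$

*Then there is a class of deterministic policies with $\log|\Pi|\le d$ for which every algorithm has loss at least $\varepsilon$ on some instance. The instance is an MDP of horizon at most two, and $\mu$ is the law of a Markov policy in it.*

*(ii) Suppose that $C\ge4$, and that $N_{RL}\le cCd/\varepsilon^2$ or $N_E\le cCd/(\varepsilon\log(2N_{RL}))$. Then the same conclusion holds on an instance where $\Pi$ contains a policy $\pi^*$ that is optimal for the MDP and satisfies $P^{\pi^*}\le C\mu$.*

**Remark (the exchange rate).** Theorems 1 and 2(i) establish (1). In this range neither source can replace the other. No number of demonstrations lowers the order of the episode requirement, and multiplying the episodes by $\Lambda$ saves only a factor of order $\log\Lambda$ in demonstrations. Part (ii) shows that assuming full coverage of an optimal policy can change only the logarithm.

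MID needs $C$ to set its parameters, and the quality of a source is rarely known. Chemali and Lazaric [2015] raised the related question of adapting $\alpha$. For the value of the returned policy, adaptation costs a constant factor and an additive $\log N_{RL}$ in $d$.

**Theorem 3.** *Let $\Pi$ be finite and $d\ge\max\{1,\log(|\Pi|N_{RL})\}$. For every environment and every $\mu$, the variant without tuning uses exactly $N_E$ demonstrations and satisfies*

$$
\mathbb E\,V^{\hat\pi}\ge\sup_{C\ge1,\ \alpha>0}\big\{V_C^*-4\,\Gamma_C(\alpha)\big\}.
$$

We finally turn to deterministic classes that may be infinite. Let $D$ be such that $(\pi(\tau_1),\dots,\pi(\tau_m))$ takes at most $e^D$ values as $\pi$ ranges over $\Pi$, for any $m\le N:=\max\{N_E,N_{RL}\}$ trajectories. If there are two actions and $\Pi$ has VC dimension $h$, as in the analysis of DPID, Sauer's lemma allows $D=h\log(1+HN)$.

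**Theorem 4.** *Let $\Pi$ be deterministic and $C\ge1$. For every environment and every $\mu$, the following hold.*

*(i) Draw $N_E$ additional demonstrations, keep one policy for each pattern of reproduced demonstrations, and run MID on the kept policies with $\alpha=1$ and $\eta$ as in Theorem 1. The loss with respect to $\Pi$ is at most $N_E/N_{RL}+6CD/N_E$.*

*(ii) If $K$ divides $N_E$, the loss of the classification-based variant is at most*

$$
\frac{6C(1+\log K)}{K}+\frac{8CKD}{N_E}+\frac{KD}{N_{RL}} .
$$

**Remark (computation).** MID and the variant without tuning enumerate their class. For two-action VC classes, part (i) needs $\tilde O(Ch/\varepsilon)$ demonstrations and $\tilde O(Ch/\varepsilon^2)$ episodes, where $\tilde O$ hides logarithmic factors, including $\log H$. Part (ii) keeps this number of episodes and makes only $\tilde O(C/\varepsilon)$ classifier calls, but uses $\tilde O(C^2h/\varepsilon^2)$ demonstrations. Its classifier scores whole trajectories, and we do not reduce it to the state-wise classifier of DPID.

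## 5 Examples

**Mostly bad demonstrations.** Suppose that $\mu=\kappa P^{\pi}+(1-\kappa)\mu'$, where $\pi\in\Pi$ and $\mu'$ is chosen by an adversary. Then $V_C^\pi=V^\pi$ for $C=1/\kappa$. For a finite class, MID comes within $\varepsilon$ of $\pi$ with $O(d/(\kappa\varepsilon))$ demonstrations and $O(d/(\kappa\varepsilon^2))$ episodes. This holds for every $\kappa>0$, so the good demonstrations need not be a majority. The learner can approach value $1$ from a source whose average return is $\kappa$.

**Selected successes.** Suppose that an unknown policy $\xi$ is run and each trajectory is kept with probability equal to its return. Then $\mu=rP^\xi/V^\xi$, which misrepresents the dynamics by favoring lucky transitions. If $P^\pi\le C_0P^\xi$, we have $V_C^\pi=V^\pi$ already for $C=\max\{1,C_0V^\xi\}$. Selection therefore improves the guarantee.

**An expert outside the class.** The inequality $a-2b\le2(\sqrt a-\sqrt b)^2$ gives

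$$
V_2^\pi\ge V^\pi-2\sum_\tau\Big(\sqrt{P^\pi(\tau)}-\sqrt{\mu(\tau)}\Big)^2 .
$$

The cost of competing with $\pi$ is thus its squared Hellinger distance to the source, up to a constant and with no horizon factor.

**Noise at every step.** If the demonstrator follows a deterministic $\pi\in\Pi$ with probability at least $1-\rho$ after every history, we can take $C=(1-\rho)^{-H}$. This is at most $2$ for $\rho\le1/(2H)$, but exponential for constant $\rho$. Our results give no polynomial guarantee in the latter case. Sriraman et al. [2026] study noisy experts that can also be queried.

## 6 Conclusion

We characterized the numbers of episodes and demonstrations needed to compete with the policies whose trajectories an arbitrary source covers. For finite classes in the range of Theorem 2, merging the two datasets with a constant weight is minimax optimal when the fitted object is a mixture of policies. It remains open whether polynomially many classifier calls suffice for the optimal number of demonstrations, and which restrictions on $\Pi$ allow weaker notions of coverage.

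## A Proofs

Throughout, $n=N_E$ and $T=N_{RL}$. We use two known facts and include their proofs. The first is the potential argument for Prod, and the second is offset symmetrization [Liang et al., 2015].

**Lemma 2.** *Let $w_1$ be uniform and $w_{i+1}=U(w_i,\tau_i,z_i)$ for $i\le m$. Then for all $\pi\in\Pi$,*

$$
\sum_{i\le m}\log\big(1+z_iu_{w_i}^\pi(\tau_i)\big)\le\log|\Pi|+\sum_{i\le m}z_i .
$$

*Proof.* Since $\sum_\pi w(\pi)u_w^\pi(\tau)\le1$, the normalizer of update $i$ is at most $1+z_i\le e^{z_i}$. The claim follows from $w_{m+1}(\pi)\le1$. ∎

**Lemma 3.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions with at most $e^D$ restrictions to any $m$ points. Let $\hat E$ be the average over $m$ i.i.d. points and $E$ the corresponding expectation. For $\kappa>0$ and either sign,*

$$
\mathbb E\sup_{f\in\mathcal F}\big[\pm(\hat E-E)f-\kappa(\hat E+E)f^2\big]\le\frac{D}{\kappa m}.
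$$

*Proof.* Replace $E$ by the average over an independent sample, using Jensen's inequality, and swap paired points at random. The left side is then at most $\frac2m\,\mathbb E\sup_f\sum_i[s_if(Z_i)-\kappa f(Z_i)^2]$, where the $Z_i$ are the sample points and the $s_i$ are independent uniform signs. For a fixed vector $v$ we have $\mathbb E\exp\big(2\kappa\sum_i[s_iv_i-\kappa v_i^2]\big)\le1$. The expected maximum over $e^D$ vectors is therefore at most $D/(2\kappa)$. ∎

**Proof of Lemma 1.** Let $s=\eta u/(1+\eta u)\in[0,1)$ and $\nu=\min\{rP^\pi,C\mu\}$. Concavity in $R$ and the inequality $\log(1+z)\ge z/(1+z)$ give

$$
\log(1+\eta Ru)\ge R\log(1+\eta u)\ge\eta Ru(1-s).
$$

Multiplying the trajectory law of $w$ by $u$ gives $P^\pi$. Hence

$$
\mathbb E_w[Ru(1-s)]=\sum_\tau rP^\pi(1-s)\ge\sum_\tau\nu(1-s)\ge V_C^\pi-C\sigma .
$$

For the second claim, $\eta u\ge s$ and concavity give $\log(1+\eta\alpha u)\ge\log(1+\alpha s)\ge s\log(1+\alpha)$. ∎

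**Proof of Theorem 1.** The number of rounds has mean $n+T$, and the number of demonstrations has mean $n$. Fix $\pi\in\Pi$. Whether round $i$ takes place is determined by the past. If it does, Lemma 1 shows that the conditional mean of $\log(1+\eta y_iu_{w_i}^\pi(\tau_i))$ is at least

$$
\frac{T\eta(V_C^\pi-C\sigma)+n\sigma\log(1+\alpha)}{n+T}=\frac{T\eta V_C^\pi}{n+T},
$$

by the choice of $\eta$. Summing these nonnegative terms over rounds and applying Lemma 2,

$$
T\eta V_C^\pi\le d+\eta\,\mathbb E\sum_tR_t+\eta\alpha n .
$$

Dividing by $T\eta$ proves the bound. The equality in the theorem holds because the mean of $R_t$, given the policy executed in episode $t$, is the value of that policy.

For the last statement, let $\ell=\log(2+\Lambda)$ and $n_0=Cd/(\varepsilon\ell)$, so that $\varepsilon T/n_0=\Lambda\ell$. Since $\Lambda\ge3$, we have $1+\Lambda\ell\ge2+\Lambda$. The function $n\mapsto n\log(1+\varepsilon T/n)$ is increasing, so for $n\ge n_0$ it is at least $n_0\ell=Cd/\varepsilon$. Both terms of $\Gamma_C(\varepsilon T/n)$ are then at most $\varepsilon$. ∎

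**Proof of Theorem 2(i).** We draw an instance at random and bound the average loss. As in lower bounds for grouped experts [Chen et al., 2024], one good policy is hidden in one of many groups. Call *case A* the case $\Lambda\le c$, and *case B* the case of the bound on $n$.

*Construction.* Let $G=\lfloor1/(9\varepsilon)\rfloor$ and $K=\lfloor C\rfloor G$. Let $\mathbb F$ be a field whose size $L$ is a power of two, with $L=2$ in case A and $L$ chosen below in case B. Put $k=\lfloor d/(2\log L)\rfloor$.

The first action is one of $K$ doors, which are split into $G$ groups of size $\lfloor C\rfloor$. The initial state $z$ is uniform on a large finite set $Z$, and only the doors of group $g(z)$ are open at $z$. A closed door gives return $0$. An open door $i$ leads to the state $(i,x)$, with $x$ uniform on $\mathbb F^k$, where the second action is a key $a\in\mathbb F$.

We draw the values $g(z)$, a door $i^*$ and vectors $\theta_1,\dots,\theta_K\in\mathbb F^k$ independently and uniformly. Behind a door $i\ne i^*$, every key pays $1/2$ with probability $1/L$. Behind $i^*$, the key pays $1/2$ exactly when $a=\langle\theta_{i^*},x\rangle$. All other returns are $0$.

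The class consists of the policies $\pi_{i,\theta}$ that choose door $i$ and key $\langle\theta,x\rangle$. Since $\log K\le\log(C/\varepsilon)\le d/2$, we have $\log|\Pi|\le d$.

The demonstrator chooses an open door $i$ uniformly. It then plays a uniform key in case A and the key $\langle\theta_i,x\rangle$ in case B. Let $\pi^*=\pi_{i^*,\theta_{i^*}}$. On each rewarded trajectory of $\pi^*$ we have $rP^{\pi^*}=p/2$ and $\mu\ge p/(2\lfloor C\rfloor)$. Thus $V_C^{\pi^*}=V^{\pi^*}$, and its mean over instances is $1/(2G)$.

*Reduction to finding the door.* Evaluate $\hat\pi$ on one additional test episode. We analyze the process in which $g(z)$ is redrawn for every trajectory. It can be coupled with the true process until an initial state repeats, which has probability at most $\varepsilon/8$ when $Z$ is large enough.

In this process, the door of each episode is open with probability $1/G$, independently of the past and of the choice of door. Suppose that the test episode chooses $i^*$ with probability at most $1/2$. Its expected return is then at most $\frac1{2G}(\frac12+\frac1{2L})\le\frac3{8G}$. The average loss is then at least $\frac1{8G}-\frac\varepsilon8\ge\varepsilon$. It remains to prove this bound of $1/2$.

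*Coupling with a null process.* In the null process, door $i^*$ pays like the others, so all the data are independent of $i^*$. A *visit* is a training episode that chooses $i^*$ and finds it open. In the null process, the expected number of visits is $T/(GK)$, and the expected number of paid visits is $T/(GKL)$.

In the original process, given $i^*$ and the history, $\theta_{i^*}$ is uniform on the set $\Theta$ of vectors consistent with that history. At a visit with state $(i^*,x)$, let $\phi(a)$ be the fraction of $\theta\in\Theta$ with $\langle\theta,x\rangle=a$, and let $\delta=\max_a|\phi(a)-1/L|$. Two distinct vectors agree on a uniform $x$ with probability $1/L$. The collision calculation of the leftover hash lemma [Impagliazzo et al., 1989] therefore gives

$$
\mathbb E_x\delta^2\le\mathbb E_x\sum_a\phi(a)^2-\frac1L\le\frac1{|\Theta|}. \tag{2}
$$

Key $a$ pays with conditional probability $\phi(a)$. Whatever the key, the returns of the two processes can thus be coupled to differ with probability at most $\delta$.

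Give both processes the same demonstrations at the start, and run them together. Declare failure as soon as one of the following occurs.

1. In case B, more than $k/2$ demonstrations use door $i^*$.
2. There are more than $kL/200$ visits, or more than $k/20$ paid visits.
3. At some visit, $\delta>1/(2L)$ or the two returns differ.

Let $b=T/(GKkL)$. By Markov's inequality in the null process, the first event has probability at most $2n/(Kk)$ and the second at most $220b$.

If the first event does not occur, $\Theta$ starts as an affine space of dimension at least $k/2$. Before failure, a paid visit multiplies $|\Theta|$ by at least $1/(2L)\ge L^{-2}$. An unpaid visit multiplies it by at least $1-3/(2L)\ge e^{-3/L}$. Hence, before failure,

$$
|\Theta|\ge L^{k/2}L^{-k/10}e^{-3k/200}\ge L^{k/3}.
$$

By (2), $\mathbb E_x\delta\le L^{-k/6}$, so each visit causes the third event with probability at most $(2L+1)L^{-k/6}$. Over at most $kL/200$ visits, this totals at most $kL^{2-k/6}$, which is at most $k2^{2-k/6}$ for $k\ge12$.

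In the null process, the test episode chooses $i^*$ with probability $1/K$. In the original process, this probability is therefore at most

$$
\frac1K+\frac{2n}{Kk}\,\mathbb I\{\text{case B}\}+220b+k2^{2-k/6}. \tag{3}
$$

*Choice of constants.* For small $c$, we have $K\ge C/(36\varepsilon)$ and $GK\ge C/(648\varepsilon^2)$. Whenever $k\ge1$, we also have $k\ge d/(4\log L)$ and hence $b\le2592\,\Lambda\log(L)/L$.

In case A, $b=O(c)$ and $k\ge1/(4c)$. In case B, let $L$ be the least power of two above $c_1(2+\Lambda)^2$. Since $\log L\le\sqrt L$, a large universal $c_1$ gives $220b\le1/8$. Moreover $\log L\le c_2\log(2+\Lambda)$ for a universal $c_2$. As $2+\Lambda\le CT/\varepsilon$, the condition on $d$ gives $k\ge1/(4c_2c)$. The condition on $n$ gives $2n/(Kk)\le288c_2c$.

In both cases, each term of (3) is at most $1/8$ once $c$ is small enough. ∎

**Proof of Theorem 2(ii).** *Few episodes.* Take $K=\lfloor C/2\rfloor\ge2$ doors, all open, with $\mathbb F=\mathbb F_2$, $k=\lfloor d/(2\log2)\rfloor$ and the same policies $\pi_{i,\theta}$. Each episode draws $x$ uniformly together with a hidden bit $B$, and key $a$ has return $\mathbb I\{a=B\}$. Behind every door except $i^*$, the bit is uniform. Behind $i^*$, it equals $\langle\theta,x\rangle$ with probability $1/2+\Delta$, where $\Delta=4\varepsilon$. The door $i^*$ and the vector $\theta$ are drawn uniformly.

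The demonstrator acts uniformly. Its trajectories carry no information about $(i^*,\theta)$, and $P^\pi\le2K\mu\le C\mu$ for all $\pi$.

Let $m=\lfloor k/(16\Delta^2)\rfloor$, and average over $\theta$ the law of the first $m$ pairs $(x,B)$ behind $i^*$. By orthogonality of parities, its $\chi^2$ divergence from the uniform law is

$$
2^{-k}\big((1+4\Delta^2)^m-1\big)\le2^{-k}e^{k/4}\le e^{-2k/5}.
$$

These pairs can therefore be coupled with uniform pairs, except with probability $e^{-k/5}$. When all pairs are uniform, the learner uses $i^*$ more than $m$ times with probability at most $16\Delta^2T/(Kk)=O(c)$. The test episode thus chooses $i^*$ with probability at most $1/K+e^{-k/5}+O(c)\le3/4$. Every other door has value $1/2$, while $\pi_{i^*,\theta}$ has the optimal value $1/2+\Delta$. The loss is at least $\Delta/4=\varepsilon$.

*Few demonstrations.* Use horizon one and $m=\lfloor d/\log(8T)\rfloor$ states of probability $2\varepsilon/m$ each. Each has an independent uniform secret key in $\{1,\dots,8T\}$. The secret key has return $1$, and all other actions have return $0$. One more state has the remaining probability and return $0$.

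The class consists of all assignments of keys, with action $0$ at the extra state. The demonstrator plays $0$ at the extra state. Elsewhere it plays the secret key with probability $1/C$, and $0$ otherwise. The correct assignment $\pi^*$ is optimal and satisfies $P^{\pi^*}\le C\mu$.

A given secret is demonstrated with probability at most $2\varepsilon n/(mC)$, which is at most $1/4$ for small $c$. If it is not demonstrated, the training and test episodes make at most $T+1$ guesses at it. They succeed with probability at most $(T+1)/(8T)\le1/4$. The loss is at least $2\varepsilon\cdot\frac12=\varepsilon$. ∎

**Proof of Theorem 3.** Fix $\pi$, $C$ and $\alpha$, and put $\varepsilon=\alpha n/T$. If $\varepsilon>1$, the first term of $\Gamma_C(\alpha)$ exceeds $1$. If $\varepsilon<1/T$, then $n\log(1+\alpha)<1$ and the second term exceeds $1$. We may thus assume that $1/T\le\varepsilon\le1$.

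Let $\beta=d/n$. Lemma 2 gives $\sum_i\log(1+\beta u_{w_i}^\pi(\tau_i))\le2d$. Each demonstration $\tau_i$ is independent of $w_i$, and $\lambda\mapsto\log(1+a/\lambda)$ is convex for $a\ge0$. Jensen's inequality therefore gives

$$
\mathbb E\,\mathbb E_\mu\log(1+\beta u_{\bar w}^\pi)\le2d/n .
$$

Choose the grid point $\eta=2^jd/T$ with $\varepsilon\le2^{-j}<2\varepsilon$. Then $\beta/\eta\ge\alpha$ and $d/(\eta T)<2\varepsilon$. Both parts of Lemma 1, with $\beta/\eta$ in place of $\alpha$, yield

$$
\mathbb E\,S(\pi,\eta)\ge V_C^\pi-\frac{2Cd}{n\log(1+\alpha)}-2\varepsilon . \tag{4}
$$

Next consider any $\pi'$ and any grid point $\eta'$. Given $\bar w$, the product $\prod_t(1+\eta'R_tu_{\bar w}^{\pi'}(\tau_t))$ has mean $(1+\eta'V^{\pi'})^T\le e^{\eta'TV^{\pi'}}$. So $Y=\eta'T(S(\pi',\eta')-V^{\pi'})$ satisfies $\mathbb E\,Y_+\le\mathbb E\,e^Y\le e^{-d}$. Summing over all pairs,

$$
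\mathbb E\max_{\pi',\eta'}\big(S(\pi',\eta')-V^{\pi'}\big)
\le|\Pi|e^{-d}\sum_{j\ge0}\frac{2^{-j}}d\le\frac2T\le2\varepsilon . \tag{5}
$$

The selected pair has score at least $S(\pi,\eta)$. By (4) and (5), $\mathbb E\,V^{\hat\pi}\ge V_C^\pi-4\Gamma_C(\alpha)$. ∎

**Proof of Theorem 4.** Fix $\pi\in\Pi$ and let $\nu=\min\{rP^\pi,C\mu\}$. Since $\pi$ is deterministic, $\nu(\tau)\le C\mu(\tau)\pi(\tau)$.

*(i)* Apply Lemma 3, with the minus sign and $\kappa=1/2$, to the indicators $\pi(\tau)(1-\pi'(\tau))$ for $\pi'\in\Pi$. For the kept policy $\pi'$ with the same pattern as $\pi$, the empirical mean is zero. Therefore

$$
\mathbb E\,\mu\{\tau:\pi(\tau)=1,\ \pi'(\tau)=0\}\le4D/n .
$$

The laws $P^\pi$ and $P^{\pi'}$ agree on the trajectories that both policies reproduce, so $\mathbb E\,V_C^{\pi'}\ge V_C^\pi-4CD/n$. At most $e^D$ policies are kept. Theorem 1 and $4+1/\log2\le6$ give the claim.

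*(ii)* Define

$$
g_k(\pi')=\sum_\tau\frac{\mu(\tau)\pi'(\tau)}{1+M_k(\tau)} .
$$

At iteration $k$, condition on the past and apply Lemma 3 with $\kappa=1/2$ to the functions $f=\pi'(\cdot)/(1+M_{k-1})$. Since $f^2\le f$, it gives $\mathbb E\sup_f(\hat Ef-3Ef)\le4KD/n$. The policy $\pi_k$ maximizes $\hat Ef$, so

$$
\mathbb E\,g_{k-1}(\pi)\le3\,\mathbb E\,g_{k-1}(\pi_k)+4KD/n .
$$

For each $\tau$, the sum $\sum_k\pi_k(\tau)/(1+M_{k-1}(\tau))$ is a harmonic sum with at most $K$ terms. Hence $\sum_kg_{k-1}(\pi_k)\le1+\log K$. As $g_k(\pi)$ is nonincreasing in $k$, averaging over $k$ gives

$$
\mathbb E\,g_K(\pi)\le\frac{3(1+\log K)}K+\frac{4KD}n . \tag{6}
$$

Now condition on $\pi_1,\dots,\pi_K$ and write $M=M_K$. The episodes have trajectory law $p(\tau)M(\tau)/K$. Let $f_{\pi'}=\pi'(\tau)R/(1+M(\tau))$. Using $R^2\le R$,

$$
K\,E(f_{\pi'}+f_{\pi'}^2)\le\sum_\tau rP^{\pi'}\frac{M(M+2)}{(1+M)^2}\le V^{\pi'}\quad\text{for all }\pi',
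$$

$$
K\,E(f_\pi-f_\pi^2)\ge\sum_\tau\nu\,\frac{M^2}{(1+M)^2}\ge V_C^\pi-2C\,g_K(\pi).
$$

The output $\hat\pi$ maximizes $\hat E(f_{\pi'}-f_{\pi'}^2)$. Lemma 3 with $\kappa=1$ thus gives

$$
\mathbb E\,V^{\hat\pi}
\ge K\,\mathbb E\,\hat E(f_{\hat\pi}-f_{\hat\pi}^2)-\frac{KD}T
\ge V_C^\pi-2C\,\mathbb E\,g_K(\pi)-\frac{KD}T .
$$

Substituting (6) and taking the supremum over $\pi$ completes the proof. ∎
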